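\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\setC}{\mathcal{C}}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Crit}{Crit}
\DeclareMathOperator{\vol}{vol}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On the Existence of Optimal DC Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

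\begin{abstract}
The points at which the Difference-of-Convex Algorithm (DCA) can stall depend on how the objective is written as a difference of convex functions. Call a decomposition \emph{optimal} if each of its critical points is critical for every other decomposition. We study when such a decomposition exists. For an arbitrary finite DC function, we characterize the points that no decomposition can remove, using the values of the objective alone. We show that a closed set can be cleared of critical points exactly when it carries a continuous field of intrinsic descent directions. We then prove that, after almost every linear perturbation, every such DC program has an optimal decomposition; no smoothness or tameness is required. Without perturbation, the answer depends on the dimension. Every piecewise affine function of at most three variables has an optimal decomposition, whereas in four variables a topological obstruction produces spurious critical points that can be removed one at a time but not all together. In nine variables, no algorithm can decide whether a piecewise affine function has a decomposition without spurious critical points, even if the function is coercive and its minimizer is its only Clarke stationary point.
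\end{abstract}

\noindent\textbf{MSC2020 subject classifications.} 90C26, 49J52, 26B25, 03D35.

\tableofcontents

\section{Introduction}\label{sec:intro}

We study the Difference-of-Convex (DC) program
\begin{equation*}\label{prob:P}
\min\{f(x):x\in\setC\}\tag{P}
\end{equation*}
in the following setting, which is in force throughout.

\medskip\noindent
\fbox{\parbox{\dimexpr\textwidth-2\fboxsep-2\fboxrule\relax}{
(\textbf{Assumption A})
\begin{itemize}
\item $f:\R^n\to\R$ has at least one \emph{DC decomposition} $f=g-h$, where $g,h:\R^n\to\R$ are convex.
\item The feasible set $\setC\subset\R^n$ is nonempty, closed and convex. Its tangent and normal cones are denoted by $T_\setC$ and $N_\setC$.
\end{itemize}}}
\medskip

The objective is fixed, but its decomposition is ours to choose. Since $h$ determines $g=f+h$, we speak of ``the decomposition $h$''. Each choice yields a different instance of the DCA of Pham Dinh and Le Thi \cite{PhamLeThi,DCA30}, recalled in Algorithm~\ref{alg:DCA}.

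\begin{algorithm}[ht]
\caption{DCA with the decomposition $f=g-h$}\label{alg:DCA}
\begin{algorithmic}[1]
\Require $x^0\in\setC$
\For{$k=0,1,\ldots$}
\State Select $y^k\in\partial h(x^k)$.
\State Select $x^{k+1}\in\argmin\{g(x)-\langle y^k,x\rangle:x\in\setC\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm can remain at a point forever exactly when that point is \emph{DC critical}, that is, when it belongs to
\[
\Crit(h):=\{x\in\setC:\ 0\in\partial g(x)-\partial h(x)+N_\setC(x)\}.
\]
The Clarke subdifferential satisfies $\partial^Cf\subset\partial g-\partial h$. Hence $\Crit(h)$ contains every \emph{Clarke stationary} point, meaning every $x\in\setC$ with $0\in\partial^Cf(x)+N_\setC(x)$. We call the other DC critical points \emph{spurious}.

One response to spurious points is to modify the algorithm so that it reaches a stronger form of stationarity; see \cite{Pang,Joki} and the recent papers \cite{FengYuan,LHP,NiuRA}. Another is to look for a better decomposition, a task singled out as a basic open issue in \cite{DCA30}. Undominated decompositions of quadratics and polynomials are constructed in \cite{BomzeLocatelli,AhmadiHall}; there the components are smooth, so the critical set never changes. For piecewise affine functions, Brandenburg, Grillo and Hertrich \cite{BGH} describe the decompositions compatible with a fixed polyhedral complex, and Tian and So \cite{TianSo} characterize the equality $\partial^Cf(x)=\partial g(x)-\partial h(x)$ for a given decomposition.

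The closest earlier work concerns positively homogeneous functions, whose decompositions are pairs of compact convex sets \cite{PU}. Minimal pairs are unique up to translation in the plane \cite{Scholtes,Grzybowski}, but not in dimension three \cite{Grzybowski}. Intersections over all pairs that represent one directional derivative have been studied as kernels of quasidifferentials \cite{Xia}. These results treat a single point. DCA needs one decomposition that serves at all points.

\paragraph*{Motivations}
In his convergence analysis of DCA, Niu \cite[\S3.3.2]{Niu} considers $f(x)=x$ on $[-1,\infty)$. The decomposition $h(x)=\max\{0,-x\}$ makes the origin critical, while $h=0$ leaves only the minimizer. This suggests that the weakness of DC criticality might always be cured by decomposing well. The next definition makes the issue precise.

\begin{definition}
The set of \emph{intrinsic} critical points of \eqref{prob:P} is
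\[
\Crit^\star:=\bigcap_h\Crit(h),
\]
the intersection being over all decompositions of $f$. The other points of $\setC$ are \emph{removable}. A decomposition $h$ is \emph{optimal} if $\Crit(h)=\Crit^\star$.
\end{definition}

Three questions arise. Which points are intrinsic? Can all removable points be removed by the same decomposition? Can one recognize the problems for which this is possible? Optimality here concerns only where DCA can stop, and says nothing about its speed or the cost of its subproblems.

\paragraph*{Contributions}
\begin{itemize}
\item In \S\ref{sec:tools}, we show that a standard sparsity penalty has spurious points that are intrinsic, and we set up a method for gluing decompositions.
\item In \S\ref{sec:char}, we characterize $\Crit^\star$ through a directional derivative $f^\sharp$ defined without reference to any decomposition (Theorem~\ref{thm:intrinsic}). We compute it for piecewise affine functions (Theorem~\ref{thm:PA}) and prove a local-to-global principle (Theorem~\ref{thm:global}).
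\item In \S\ref{sec:exist}, we prove that \textbf{for every $f$ and $\setC$, and almost every $v\in\R^n$, the objective $f-\langle v,\cdot\rangle$ has an optimal decomposition} (Theorem~\ref{thm:generic}). If $n\le3$ and $f$ is the sum of a $C^2$ function and a piecewise affine one, no perturbation is needed (Theorem~\ref{thm:three}).
\item In \S\ref{sec:non}, we show that \textbf{a piecewise affine function may have no optimal decomposition when $n\ge4$, and that existence is undecidable when $n\ge9$} (Theorems~\ref{thm:four} and~\ref{thm:undec}).
\end{itemize}

\section{Removable and Intrinsic Critical Points}\label{sec:tools}

In one variable, the Jordan decomposition of the measure $f''$ gives $\partial g-\partial h=\partial^Cf$, and so removes every spurious point. In two variables this is no longer possible.

\begin{example}\label{eg:sparse}
Let $\setC=\R^2$ and
\[
f(x)=\tfrac12\|x-a\|^2+\min\{|x_1|,|x_2|\}.
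\]
The last term equals $\|x\|_1-\|x\|_\infty$, the planar case of the sparsity penalty in \cite{GTT}. Let $B_1$ and $B_\infty$ be the closed unit balls of these norms. The origin is Clarke stationary if and only if $a\in B_1$. It is critical for $h=\|\cdot\|_\infty$ if and only if $a\in B_1+B_\infty$. We show at the end of this section that it is then critical for \emph{every} decomposition. Thus the origin is spurious and intrinsic for all $a$ near $(3/2,0)$.
\end{example}

A function on an open set is \emph{semiconvex} if, near each point, it becomes convex after a multiple of $\|x\|^2$ is added. A finite convex function composed with a $C^2$ map is semiconvex. We shall often use the following fact, which is proved by approximating a segment with generic segments:
\begin{quote}
(F) A continuous function on an open convex set is convex if it is locally convex outside finitely many affine subspaces of codimension at least two.
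\end{quote}

\begin{definition}
A \emph{convexifier} of $f$ on an open set $U$ is a function $h$ such that $h$ and $f+h$ are semiconvex on $U$.
\end{definition}

For a directionally differentiable function $h$, put
\[
\omega_h(x;d):=h'(x;d)+h'(x;-d).
\]
If $h$ is convex, this is the width of $\partial h(x)$ in the direction $d$. Adding a $C^1$ function to $h$ does not change it. For a convexifier $h$, the function $\omega_h(x;\cdot)$ is a seminorm, and
\[
\sigma_h(x;d):=(f+h)'(x;d)+h'(x;-d)=f'(x;d)+\omega_h(x;d)
\]
is sublinear in $d$ and upper semicontinuous in $(x,d)$. For a decomposition, $\sigma_h(x;\cdot)$ is the support function of $\partial g(x)-\partial h(x)$. The separation theorem therefore gives, for $x\in\setC$,
\begin{equation}\label{eq:crit}
\boxed{x\in\Crit(h)\iff f'(x;d)+\omega_h(x;d)\ge0\quad\text{for all }d\in T_\setC(x).}
\end{equation}
We use \eqref{eq:crit} to define $\Crit(h)$ for convexifiers as well. It suffices to test the directions $c-x$ with $c\in\setC$, so $\Crit(h)$ is relatively closed. Note also that \emph{decreasing the widths at a point cannot make that point critical}.

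\begin{lemma}[Gluing]\label{lem:glue}\leavevmode
\begin{enumerate}
\item[(i)] Let $h_i$ be convexifiers on open sets $U_i$, and let $\{\theta_i\}$ be a locally finite $C^2$ partition of unity on $U=\bigcup_iU_i$ subordinate to $\{U_i\}$. Then $h=\sum_i\theta_ih_i$ is a convexifier on $U$, and
\[
\omega_h(x;d)=\sum_i\theta_i(x)\,\omega_{h_i}(x;d).
\]
\item[(ii)] For every convexifier on $\R^n$ there is a decomposition with the same widths and with both components strongly convex.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\Delta_u\phi(x)=\phi(x+u)+\phi(x-u)-2\phi(x)$. A continuous function $\phi$ is semiconvex if and only if $\Delta_u\phi(x)\ge-c\|u\|^2$ locally, for some $c$. Let $\phi$ be semiconvex, hence locally Lipschitz, and let $\theta\ge0$ be $C^2$. The identity
\[
\Delta_u(\theta\phi)(x)=\theta(x)\Delta_u\phi(x)+\phi(x)\Delta_u\theta(x)
+\sum_{\pm}\big(\theta(x\pm u)-\theta(x)\big)\big(\phi(x\pm u)-\phi(x)\big)
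\]
shows that $\theta\phi$ is semiconvex. Apply this to the terms of $h$ and of $f+h=\sum_i\theta_i(f+h_i)$. The formula for $\omega_h$ follows from the product rule.

(ii) Add $\psi(\|x\|^2)$, where $\psi$ is $C^2$, convex and increasing. Its Hessian is at least $2\psi'(\|x\|^2)I$. If $\psi'$ is large enough and grows fast enough, this exceeds the semiconvexity constants of $h$ and $f+h$ by $I$ everywhere.
\end{proof}

Lemma~\ref{lem:glue} is a version of Hartman's theorem that locally DC functions are DC \cite{Hartman}, with control of the subdifferentials. By gluing with a fixed decomposition, we see that any convexifier defined near $x$ has the same widths near $x$ as some decomposition.

Lower bounds on widths come from the concave kinks of $f$. With $a_+=\max\{a,0\}$, let
\[
\kappa(y;d):=\big(-\omega_f(y;d)\big)_+
\]
be the drop in the slope of $\lambda\mapsto f(y+\lambda d)$ at $\lambda=0$. Since $\omega_h\ge0$ and $\omega_f+\omega_h\ge0$, every convexifier satisfies $\omega_h\ge\kappa$. Drops that are nearly aligned add up.

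\begin{lemma}[Accumulation of Kinks]\label{lem:kinks}
Let $h$ be a convexifier near $x$ and fix $N$. Consider a sequence of $N$-tuples $(y_1,\dots,y_N)$ with $y_{i+1}-y_i=\lambda_id_i$ and $\lambda_i>0$, along which all $y_i\to x$ and all $d_i\to d$. Then
\[
\omega_h(x;d)\ge\limsup\sum_{i=1}^N\kappa(y_i;d).
\]
\end{lemma}

\begin{proof}
We may assume that $h$ is convex and Lipschitz near $x$. Convexity gives $h'(y_i;d_i)+h'(y_{i+1};-d_i)\le0$, and hence $h'(y_i;d)+h'(y_{i+1};-d)\le o(1)$. Therefore
\[
\sum_i\kappa(y_i;d)\le\sum_i\omega_h(y_i;d)\le h'(y_1;-d)+h'(y_N;d)+o(1).
\]
Upper semicontinuity of $h'$ completes the proof.
\end{proof}

We return to Example~\ref{eg:sparse}. Along a line with direction $d$ that misses the origin, the slope of $\|\cdot\|_\infty$ rises by $2\|d\|_\infty$ in total. It rises only on the diagonals, where $\|\cdot\|_1$ is locally affine, so each rise equals $\kappa$. Shrinking the line towards the origin and applying Lemma~\ref{lem:kinks}, we get $\omega_h(0;d)\ge2\|d\|_\infty$ for every decomposition $h$. These are the widths of $\|\cdot\|_\infty$ at $0$, and the claim follows from \eqref{eq:crit}.

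\section{An Intrinsic Characterization of DC Criticality}\label{sec:char}

\subsection{General DC Functions}

We measure the concavity that $f$ accumulates along random walks whose drift is parallel to a given vector $d$. A \emph{$d$-walk} in an open ball $B$ is a finite sequence $X_0,\dots,X_N$ of $B$-valued random points such that $X_0$ is deterministic and
\[
Y_i=X_i+\lambda_id,\qquad X_{i+1}=Y_i+\varepsilon_iu_i\qquad(0\le i<N).
\]
Here the $\varepsilon_i$ are independent uniform signs, and $\lambda_i\in\R$ and $u_i\in\R^n$ are functions of $\varepsilon_0,\dots,\varepsilon_{i-1}$.

\begin{definition}
Let $\omega^\star(x;d)$ be the infimum of the numbers $W\ge0$ for which there is an open ball $B$ centered at $x$ with
\begin{equation}\label{eq:walk}
\sup_{d\text{-walks in }B}\ \E\sum_{i<N}\Big[\big(-\Delta_{u_i}f(Y_i)\big)_+-W|\lambda_i|\Big]<\infty.
\end{equation}
The \emph{intrinsic directional derivative} of $f$ is $f^\sharp(x;d):=f'(x;d)+\omega^\star(x;d)$.
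\end{definition}

\begin{theorem}[Intrinsic Criticality]\label{thm:intrinsic}
For all $x$ and $d$ we have $\omega^\star(x;d)=\inf_h\omega_h(x;d)$, where $h$ ranges over the decompositions of $f$. Consequently, for $x\in\setC$,
\[
\boxed{x\in\Crit^\star\iff f^\sharp(x;d)\ge0\quad\text{for all }d\in T_\setC(x).}
\]
\end{theorem}

\begin{proof}
Let $h$ be a decomposition and $W>\omega_h(x;d)$. After subtracting a linear function from $h$, we have $h'(y;\pm d)<W/2$ at $y=x$, and hence on a ball $B$ centered at $x$. Convexity of $h$ and $f+h$ gives $\Delta_uh\ge(-\Delta_uf)_+$. Thus every $d$-walk in $B$ satisfies
\[
2\,\E\big[h(X_{i+1})-h(X_i)\big]\ge\E\Big[\big(-\Delta_{u_i}f(Y_i)\big)_+-W|\lambda_i|\Big].
\]
The left sides telescope and $h$ is bounded on $B$, so \eqref{eq:walk} holds.

Conversely, assume \eqref{eq:walk}. For $y\in B$ define
\[
h(y):=\frac12\inf_{X_0=y}\ \E\sum_{i<N}\Big[W|\lambda_i|-\big(-\Delta_{u_i}f(Y_i)\big)_+\Big],
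\]
the infimum being over $d$-walks in $B$. This function is bounded below by \eqref{eq:walk}, and it is at most $0$. Take a first step $(\lambda,u)$ and continue with nearly optimal walks from its two endpoints, padded with trivial steps to the same length. This gives
\[
2h(y)\le W|\lambda|-\big(-\Delta_uf(y+\lambda d)\big)_++h(y+\lambda d+u)+h(y+\lambda d-u)
\]
whenever $y$ and $y+\lambda d\pm u$ lie in $B$. With $\lambda=0$, we find that $h$ and $f+h$ are midpoint convex. Being bounded, they are convex on $B$. With $u=0$, we find $|h(y+\lambda d)-h(y)|\le W|\lambda|/2$, so $\omega_h(x;d)\le W$. Lemma~\ref{lem:glue} supplies a decomposition with the same width.

Hence $f^\sharp=\inf_h\sigma_h$, and the last assertion follows from \eqref{eq:crit}.
\end{proof}

The construction of $h$ is a Bellman function argument. Dyadic martingales were used to characterize the DC property by Kalton, Konyagin and Vesel\'y \cite{KKV}. The drift term is what allows us to measure one width at one point.

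\subsection{Piecewise Affine Functions}

A \emph{piecewise affine} function is a continuous function that is affine on each chamber of a finite hyperplane arrangement. For these functions, Lemma~\ref{lem:kinks} is the only constraint on the widths.

\begin{theorem}\label{thm:PA}
Let $f$ be the sum of a $C^2$ function and a piecewise affine function, and let $d\ne0$. Let $V_\varepsilon$ be the supremum of $\sum_i\kappa(y_i;d)$ over all finite sequences with
\[
\|y_i-x\|\le\varepsilon,\qquad y_{i+1}-y_i=\lambda_id_i,\qquad\lambda_i>0,\qquad\|d_i-d\|\le\varepsilon.
\]
Then $\omega^\star(x;d)=\lim_{\varepsilon\downarrow0}V_\varepsilon$.
\end{theorem}

\begin{proof}
The statement is local, and the $C^2$ term affects neither $\kappa$ nor the class of convexifiers. We may thus assume that $x=0$ and that $f$ is linear on the chambers of an arrangement of linear hyperplanes. Choose linear coordinates $y=(z,t)\in\R^{n-1}\times\R$ in which $d=(0,1)$, and call a hyperplane \emph{vertical} if it is parallel to $d$.

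The function $\kappa(\cdot;d)$ is constant on each relatively open face of the arrangement, and it vanishes off the nonvertical hyperplanes. For small $\varepsilon$, a sequence as in the statement meets each nonvertical hyperplane at most once. Deleting the points with $\kappa=0$ leaves an admissible sequence of bounded length. Lemma~\ref{lem:kinks} now gives $\omega^\star(0;d)\ge\lim V_\varepsilon$.

For the reverse inequality, fix a small $\varepsilon$. Take $L$ so large that every nonzero vector of the cone $\Gamma=\{(z,t):t\ge L\|z\|_\infty\}$ is a positive multiple of a vector within $\varepsilon$ of $d$. Order $\R^n$ by $\Gamma$, and put
\[
u(y):=\max\Big\{\sum_{i=1}^N\kappa(y_i;d):\ N\ge0,\ y_1<\dots<y_N\le y\Big\}.
\]
The function $u$ is nondecreasing for this order and vanishes far down each vertical line. It takes finitely many values $0=c_0<\dots<c_J$, and $c_J\le V_\varepsilon$ by homogeneity. Since $N$ can be bounded, each set $\{u\ge c_j\}$ is a Boolean combination of half-spaces, by Fourier--Motzkin elimination. This set is nonempty and stable under addition of $\Gamma$. It follows that
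\[
\tau_j(z):=\inf\{t:u(z,t)\ge c_j\}\qquad(1\le j\le J)
\]
is finite, Lipschitz and piecewise affine. Set
\[
h_0(z,t):=\sum_{j=1}^J(c_j-c_{j-1})\big(t-\tau_j(z)\big)_+.
\]
On each vertical line, the slope of $h_0$ equals $u$ except at finitely many points. Appending $y$ to a chain shows that
\[
u(y+\lambda d)\ge u(y-\lambda d)+\kappa(y;d)\qquad(\lambda>0).
\]
Hence $h_0$ and $f+h_0$ are convex on every vertical line.

Take an arrangement on whose chambers both functions are affine. They are convex across all its nonvertical facets. Let $\{\ell_i=0\}$ be its vertical hyperplanes and put $h=h_0+c\sum_i|\ell_i|$. For large $c$, both $h$ and $f+h$ are convex across every facet, and so they are convex by (F). The vertical slopes of $h$ lie in $[0,c_J]$. Therefore $\omega^\star(0;d)\le\omega_h(0;d)\le V_\varepsilon$.
\end{proof}

The longest-chain function $u$ is a discrete analogue of the width functions of Alberti, Cs\"ornyei and Preiss \cite{ACP}.

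\subsection{A Local-to-Global Principle}

\begin{theorem}\label{thm:global}
For a closed set $E\subset\setC$, the following are equivalent:
\begin{enumerate}
\item[(i)] Some decomposition has no critical point in $E$.
\item[(ii)] There is a continuous map $d:E\to\R^n$ with $d(x)\in T_\setC(x)$ and $f^\sharp(x;d(x))<0$ for all $x\in E$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). For each $z\in E$ choose $c_z\in\setC$ with $\sigma_h(z;c_z-z)<0$. Then $\sigma_h(x;c_z-x)<0$ on a neighborhood of $z$. Average the fields $x\mapsto c_z-x$ with a partition of unity. By convexity of $T_\setC(x)$ and of $\sigma_h(x;\cdot)$, the resulting field is tangent and satisfies $f^\sharp(x;d(x))\le\sigma_h(x;d(x))<0$.

(ii)$\Rightarrow$(i). For each $z\in E$, Theorem~\ref{thm:intrinsic} gives a decomposition $h_z$ with $\sigma_{h_z}(z;d(z))<0$. Then $\sigma_{h_z}(x;d(x))<0$ on $U_z\cap E$ for some open neighborhood $U_z$ of $z$. Glue the $h_z$ on the sets $U_z$ with an arbitrary decomposition on $\R^n\setminus E$. By Lemma~\ref{lem:glue}, we obtain a decomposition $h$ for which $\sigma_h(x;d(x))$ is a convex combination of negative numbers at each $x\in E$.
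\end{proof}

\paragraph*{Discussion}
\begin{itemize}
\item Each $\sigma_h(x;\cdot)$ is convex, but their infimum $f^\sharp(x;\cdot)$ need not be. Continuity in (ii) is therefore a real restriction, as \S\ref{sec:non} will show.
\item Let $\setC=\R^n$, and let $f$ be piecewise affine with rational coefficients. The sequences in Theorem~\ref{thm:PA} need no more points than there are hyperplanes. Thus $\Crit^\star$ is described by an explicit first-order formula over the reals, and it can be computed by quantifier elimination \cite{Tarski}.
\end{itemize}

\section{Existence of Optimal Decompositions}\label{sec:exist}

\subsection{Existence for Almost Every Linear Perturbation}

The functions $f$ and $f_v:=f-\langle v,\cdot\rangle$ have the same decompositions $h$. We write $\Crit_v(h)$ and $\Crit^\star_v$ for the critical sets of $f_v$ on $\setC$.

\begin{theorem}[Generic Existence]\label{thm:generic}
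Under Assumption A, for Lebesgue almost every $v\in\R^n$, the program $\min\{f_v(x):x\in\setC\}$ has an optimal decomposition with strongly convex components, and $\Crit_v^\star$ is locally finite.
\end{theorem}

\begin{proof}
For each decomposition $h$, the set $\{(x,v):x\in\Crit_v(h)\}$ is closed in $\R^{2n}$. By the Lindel\"of property, there are decompositions $h_1,h_2,\dots$, independent of $v$, such that
\[
\Crit_v^\star=\bigcap_{j\ge1}\Crit_v(h_j)\qquad\text{for every }v.
\]
Each sum $h_1+h_j$ is again a decomposition, and its widths dominate those of $h_1$ and of $h_j$. By Lemma~\ref{lem:finite} in the appendix, for almost every $v$ all the sets
\[
Z_j:=\Crit_v(h_1+h_j),\qquad j\ge1,
\]
are locally finite. Fix such a $v$, and note that $\Crit_v(h_1)\subset Z_j$ for all $j$.

For each $z\in\Crit_v(h_1)\setminus\Crit^\star_v$, choose $j(z)$ with $z\notin\Crit_v(h_{j(z)})$. Choose pairwise disjoint open balls $B_z$ centered at these points, of radius at most $1$, with $B_z\cap Z_{j(z)}=\{z\}$. They form a locally finite family. Let $\theta_z:\R^n\to[0,1]$ be smooth, supported in $B_z$ and equal to $1$ at $z$. By Lemma~\ref{lem:glue}(i),
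\[
h:=h_1+\sum_z\theta_z\,(h_{j(z)}-h_1)
\]
is a convexifier. We examine its widths.

\noindent$\rhd$ At a center $z$, they are those of $h_{j(z)}$. So $z$ is not critical.

\noindent$\rhd$ On $B_z\setminus\{z\}$, they are at most those of $h_1+h_{j(z)}$, which has no critical point there.

\noindent$\rhd$ Outside the balls, they are those of $h_1$, whose remaining critical points are intrinsic.

\noindent Hence $\Crit_v(h)=\Crit_v^\star$, and Lemma~\ref{lem:glue}(ii) finishes the proof.
\end{proof}

\begin{corollary}\label{cor:DCA}
For $v$ and the decomposition given by Theorem~\ref{thm:generic}, DCA is well defined. Each of its bounded sequences converges to a point of $\Crit^\star_v$, however the subgradients are selected.
\end{corollary}

\begin{proof}
The components are finite and strongly convex, so all subgradients and subproblem solutions exist. Along a bounded sequence, $f_v(x^k)$ and $y^k$ are bounded. The classical estimate $f_v(x^k)-f_v(x^{k+1})\ge c\|x^{k+1}-x^k\|^2$, with $c>0$, then shows that the steps tend to zero and that every cluster point is DC critical \cite{PhamLeThi,Niu}. The cluster set is thus a connected subset of the locally finite set $\Crit_v^\star$.
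\end{proof}

No decomposition has a smaller set of possible limits, since each intrinsic point is a constant DCA sequence for all of them. By Example~\ref{eg:sparse}, $\Crit^\star_v$ cannot be replaced here by the set of Clarke stationary points.

\subsection{Existence in Dimension at Most Three}

\begin{theorem}\label{thm:three}
Let $n\le3$, and let $f$ be the sum of a $C^2$ function and a piecewise affine function. Then \eqref{prob:P} has an optimal decomposition.
\end{theorem}

Call a convexifier $h$ \emph{minimal at $x$} if $\omega_h(x;\cdot)=\omega^\star(x;\cdot)$. Gluing convexifiers that are minimal at $x$ gives one that is minimal at $x$.

\begin{proof}
Lemma~\ref{lem:minimal} below gives a convexifier $h_0$ on $\R^n$ that is minimal outside a finite set $Z$. For each removable $z\in Z$, take a decomposition $h_z$ and a ball $B_z$ around $z$ in which $h_z$ has no critical point. We may assume that the balls are disjoint and that $B_z\cap Z=\{z\}$. With cutoffs $\theta_z$ as above, put $h=h_0+\sum_z\theta_z(h_z-h_0)$.

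On $B_z$ we have $\omega_h\le\omega_{h_z}$, so $h$ has no critical point there. At any other point of $\setC$, either $h$ is minimal or the point is intrinsic. Hence $\Crit(h)=\Crit^\star$, and Lemma~\ref{lem:glue}(ii) applies.
\end{proof}

\begin{lemma}\label{lem:minimal}
Under the assumptions of Theorem~\ref{thm:three}, $f$ has a convexifier on $\R^n$ that is minimal outside a finite set. For $n\le2$, this set can be taken empty.
\end{lemma}

\begin{proof}
We may drop the $C^2$ term. For $n=1$, the Jordan decomposition has $\omega_h=\kappa$, so let $n\ge2$. Fix an arrangement for $f$. Call a point a \emph{vertex} if the normals of the hyperplanes through it span a three-dimensional space. There are finitely many vertices. By gluing, it suffices to find near each point a convexifier that is minimal at all nonvertices.

\smallskip\noindent\textbf{Step 1: near a nonvertex.}
First let $F$ be positively homogeneous and piecewise affine on $\R^2$. Let $u_1,\dots,u_N$ be the unit vectors of the rays across which $F$ has a concave kink, and let $w_i$ be the norm of the gradient jump there. Choose $w_0\ge0$ and a unit vector $u_0$ with $\sum_{i=0}^Nw_iu_i=0$. Let $\perp$ denote counterclockwise rotation by a right angle. Because this sum vanishes, there is a sublinear piecewise affine function $\zeta$ whose gradient jumps by $w_iu_i^\perp$ when the ray of $u_i$ is crossed counterclockwise, for $0\le i\le N$. Jumps on coinciding rays are added. This is the planar minimal pair of \cite{Scholtes,Grzybowski}.

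Given $d\ne0$, take a line with direction $d$ that misses the closed ray of $u_0$. Along it, the slope of $\zeta$ rises by $\zeta(d)+\zeta(-d)=\omega_\zeta(0;d)$, and each rise equals the drop $\kappa$ of $F$ at the same point. Shrinking the line towards $0$ and using Lemma~\ref{lem:kinks}, we see that $\zeta$ is minimal at $0$.

We next smooth the extra kink. In orthonormal coordinates with $u_0=(1,0)$, put
\[
\eta(x):=\zeta(x)+\frac{w_0}{2}\Big(\sqrt{x_2^2+(x_1)_+^4}-|x_2|\Big).
\]
The square root is convex, and the bracket vanishes for $x_1\le0$. Near a nonzero point, $\eta$ is therefore a convex $C^1$ function, plus $\frac{w_i}2|\langle u_i^\perp,\cdot\rangle|$ if the point lies on the ray of $u_i$ with $i\ge1$. By (F), $\eta$ and $F+\eta$ are convex. Off the origin we have $\omega_\eta=\kappa$, and at the origin $\eta-\zeta=O(\|x\|^2)$. So $\eta$ is minimal everywhere.

Near a nonvertex $x_0$, the function $f$ is an affine function plus $F(\pi(x-x_0))$, with $F$ as above and $\pi$ a linear map onto $\R^2$. The lines used above lift through $\pi$. Hence $\eta(\pi(x-x_0))$ is minimal at all points near $x_0$.

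\smallskip\noindent\textbf{Step 2: near a vertex.}
We may assume that the vertex is $0$ and that $f$ is positively homogeneous on $\R^3$, with no other vertex. For a unit vector $e$, Step~1 gives a function $\eta$, minimal near $e$, such that $\eta$ and $f+\eta$ are convex near $e$. On an open convex cone around $e$, define the perspective function
\[
\tilde\eta(x):=\langle e,x\rangle\,\eta\big(x/\langle e,x\rangle\big).
\]
Both $\tilde\eta$ and $f+\tilde\eta$ are convex there. Let $x$ be a point of the cone with $\langle e,x\rangle=1$. Homogeneity gives $\omega_{\tilde\eta}(x;x)=0$, and so $\omega_\eta(x;x)=0$ by minimality of $\eta$. The seminorms $\omega_\eta(x;\cdot)$ and $\omega_{\tilde\eta}(x;\cdot)$ vanish on $\R x$ and agree on the plane orthogonal to $e$. They are therefore equal. By scaling, $\tilde\eta$ is minimal on the whole cone.

Glue finitely many such functions with a smooth partition of unity on $\R^3\setminus\{0\}$ that is homogeneous of degree zero. The result is a positively homogeneous convexifier $H$ that is minimal on $\R^3\setminus\{0\}$. On the tangent plane to the unit sphere at $e$, the norm is strongly convex near $e$, uniformly in $e$. By compactness, there is $c$ such that $H+c\|\cdot\|$ and $f+H+c\|\cdot\|$ are convex near $e$ on each of these planes. Being positively homogeneous, they are locally convex off the origin, and hence convex by (F). Adding $c\|\cdot\|$ changes no width away from $0$.
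\end{proof}

\section{Nonexistence and Undecidability}\label{sec:non}

In this section $\setC=\R^n$. Let $\mathcal F_n$ be the class of coercive piecewise affine functions on $\R^n$ whose only Clarke stationary point is the global minimizer $x^\star$, and which satisfy $\Crit^\star=\{x^\star\}$. For these functions every spurious point is removable, and a decomposition is optimal exactly when it has no spurious critical point.

\begin{theorem}[Nonexistence]\label{thm:four}
For every $n\ge4$, some $f\in\mathcal F_n$ has no optimal decomposition.
\end{theorem}

\begin{theorem}[Undecidability]\label{thm:undec}
Fix $n\ge9$. No algorithm decides whether a function $f\in\mathcal F_n$ has a decomposition without spurious critical points. Here $f$ is given by an expression built from rational affine functions by sums, differences, maxima and minima.
\end{theorem}

Both theorems are obtained by encoding a continuous selection problem in the intrinsic descent directions of $f$.

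\subsection{Encoding a Continuous Selection Problem}

From now on, $|\cdot|$ and $\dist$ refer to the maximum norm. A \emph{system} is a nonempty finite list of pairs $(p_j,Y_j)$, where $p_j\in\mathbb Q^l$ and $Y_j\subset\mathbb Q^m$ is finite and nonempty. Put
\[
U_j:=\{p\in\R^l:|p-p_j|<1\},\qquad U:=\bigcup_jU_j.
\]
The system is \emph{pointwise solvable} if, for each $p$, some vector lies within distance $1$ of all the $Y_j$ with $p\in\overline{U_j}$.

\begin{lemma}\label{lem:encode}
From a pointwise solvable system one can compute a function $f\in\mathcal F_{l+m+2}$ with the following properties.
\begin{enumerate}
\item[(i)] If there is a continuous $\xi:\R^l\to\R^m$ with $\dist(\xi(p),Y_j)\le1$ for all $j$ and $p\in U_j$, then $f$ has an optimal decomposition.
\item[(ii)] If $f$ has an optimal decomposition, then there is a continuous $\xi:U\to\R^m$ with $\dist(\xi(p),Y_j)\le6$ for all $j$ and $p\in U_j$.
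\end{enumerate}
\end{lemma}

The function descends with slope $3$ and carries two thin ridges. Crossing one ridge costs a width of $2$, which is affordable. Crossing both costs $4$, which is not. The ridges are placed so that the directions of lines meeting both are the ones we wish to forbid.

\begin{proof}
\textbf{Step 1: the function.}
Write $x=(p,q,s,t)\in\R^l\times\R^m\times\R\times\R$, and define
\begin{align*}
\alpha(p,q,s)&:=\min\Big\{s-|q|,\ 1-s,\ \max_j\big(1-|p-p_j|\big)\Big\},\\
\beta(p,q,s)&:=\max_j\min\Big\{1-|p-p_j|,\ \min_{y\in Y_j}|q-sy|-6s,\ s,\ 1-s,\ 1-|q|\Big\}.
\end{align*}
The usual DC calculus for maxima and minima computes a convex piecewise affine function $\Theta(p,q,s)$ such that $\alpha+\Theta$ and $\beta+\Theta$ are convex. Compute a rational common Lipschitz constant $\Lambda\ge1$ of $\alpha$, $\beta$ and $\Theta$, and set
\[
M:=2+\max_j\max_{y\in Y_j}|y|,\qquad\varepsilon:=\frac1{4\Lambda M},\qquad R:=10+\max_j|p_j|,\qquad x^\star:=(0,0,0,R).
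\]
Our function is
\begin{equation}\label{eq:f}
\boxed{f(x):=3|x-x^\star|+\big(\varepsilon\alpha-|t+s|\big)_++\big(\varepsilon\beta-|t-s|\big)_+.}
\end{equation}
Call the last two terms the \emph{ridges}. Let $T_\alpha$ and $T_\beta$ be their closed supports, and let $T=T_\alpha\cup T_\beta$. On $T$ we have $p\in\overline U$, $|q|\le1$ and $0\le s\le1$. Moreover,
\begin{align}
\text{on }T_\alpha:&\quad|t+s|\le\varepsilon s\ \text{ and }\ |q|\le s;\label{eq:Ta}\\
\text{on }T_\beta:&\quad|t-s|\le\varepsilon s,\ \text{ and for some }j,\ \ p\in\overline{U_j}\ \text{ and }\ \min_{y\in Y_j}|q-sy|\ge6s.\label{eq:Tb}
\end{align}
Thus $T$ is compact, and $T_\alpha\cap T_\beta\subset\{s=t=0\}$.

Near $T\cup(\overline U\times\{0\})$ we have $|x-x^\star|=R-t$. At most one ridge is positive at any point, so $\partial f/\partial t\le-2$ almost everywhere near $T$. Hence $T$ contains no Clarke stationary point. Off $T$, the function $f$ agrees locally with $3|x-x^\star|$. So $f$ is coercive, and its minimizer $x^\star$ is its only Clarke stationary point. Also, $0$ is a convexifier off $T$, and its only critical point is $x^\star$.

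\smallskip\noindent\textbf{Step 2: a convexifier from a selection.}
Let $O\subset\R^l$ be open, and let $\xi$ be a polynomial map with $\dist(\xi(p),Y_j)\le2$ for all $j$ and $p\in O\cap\overline{U_j}$. We claim that $f$ has a convexifier on $O\times\R^{m+2}$ with no critical point in $T$. All points in this step have $p\in O$. Put
\[
w(x):=q-\frac{s+t}2\,\xi(p).
\]
On $T$ we have $|\xi(p)|\le M$. By \eqref{eq:Ta} and \eqref{eq:Tb},
\begin{equation}\label{eq:separate}
|w|\le s+\tfrac18s\ \text{ on }T_\alpha,\qquad|w|\ge6s-2s-\tfrac18s\ \text{ on }T_\beta.
\end{equation}
Let $\tau(w,s):=\min\{s,\max\{-s,\,2|w|-5s\}\}$. For $s>0$, it equals $-s$ when $|w|\le2s$, and it equals $s$ when $|w|\ge3s$. Write $\tau=\tau_1-\tau_2$ with $\tau_1,\tau_2$ finite and convex. Evaluating these functions at $(w(x),s)$, define
\[
\Psi:=\tau_1+\tau_2,\qquad H:=|t-\tau|+\Psi=\max\{t+2\tau_2,\ 2\tau_1-t\}.
\]
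Both are convex functions composed with a polynomial map, so they are semiconvex. Let $G$ be the sum of $H$ and the two ridges. By \eqref{eq:separate},
\begin{equation}\label{eq:G}
G=\begin{cases}
\max\{|t+s|,\varepsilon\alpha\}+\Psi&\text{near each point of }T_\alpha\text{ with }s>0,\\
\max\{|t-s|,\varepsilon\beta\}+\Psi&\text{near each point of }T_\beta\text{ with }s>0,\\
H&\text{off }T.
\end{cases}
\end{equation}
These cases cover every point outside the subspace $\{s=t=0\}$, which has codimension two. In each case, $G+\varepsilon\Theta$ is locally a convex function plus $\Psi$ or $H$. On a small ball, choose $c$ such that $\Psi+c\|x\|^2$ and $H+c\|x\|^2$ are convex. Then $G+\varepsilon\Theta+c\|x\|^2$ is convex on that ball by (F). Therefore $h_1:=H+\varepsilon\Theta$ is a convexifier.

Let $x\in T$ and $d:=(0,\xi(p)/2,0,1)$, so that $|d|\le M$. The quantities $p$, $s$ and $w$ are constant on the line $x+\R d$, and hence so are $\tau$ and $\Psi$. This gives $H'(x;\pm d)\le1$. We also have $G'(x;d)\le1$. For $s>0$ this follows from \eqref{eq:G} and $\varepsilon\Lambda M\le1$. For $s=0$ it holds because $G=H$ on the whole line. Consequently,
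\[
\sigma_{h_1}(x;d)=-3+G'(x;d)+H'(x;-d)+\varepsilon\,\omega_\Theta(x;d)\le-1+2\varepsilon\Lambda M=-\tfrac12,
\]
which proves the claim.

\smallskip\noindent\textbf{Step 3: membership in $\mathcal F_{l+m+2}$, and assertion (i).}
Let $x\in T$ have first component $p$. Pointwise solvability provides a constant map $\xi$ satisfying the hypothesis of Step~2 on a neighborhood $O$ of $p$. Thus $x$ is removable. With Step~1, this gives $\Crit^\star=\{x^\star\}$.

Under the hypothesis of (i), approximate $\xi$ within $1$ on $\overline U$ by a polynomial map, and apply Step~2 with $O=\R^l$. The resulting $h_1$ has no critical point in an open neighborhood $V$ of $T$. Let $\theta:\R^n\to[0,1]$ be a $C^2$ function with compact support in $V$ that equals $1$ near $T$. Then $h=\theta h_1$ is obtained by gluing $h_1$ with the convexifier $0$. Its widths are at most those of $h_1$ on $V$, and they vanish outside $V$. Hence $\Crit(h)=\{x^\star\}$, and Lemma~\ref{lem:glue}(ii) proves (i).

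\smallskip\noindent\textbf{Step 4: assertion (ii).}
Apply Theorem~\ref{thm:global} to $E=\R^l\times\{0\}$. We obtain a field $d=(d_p,d_q,d_s,d_t)$, continuous in $p$, with $f^\sharp(x;d)<0$ at $x=(p,0,0,0)$. Fix $j$ and $p\in U_j$. The ridges are nonnegative and vanish at $x$, so $f'(x;d)\ge-3d_t$. Hence
\begin{equation}\label{eq:budget}
\omega^\star(x;d)<3d_t.
\end{equation}
Consider the crests
\[
A:=\{t=-s,\ \alpha>0\},\qquad B:=\{t=s,\ \beta>0\},
\]
which are relatively open in their hyperplanes. The functions $\alpha$ and $\beta$ do not depend on $t$, and they are locally affine on an open dense set of $(p,q,s)$. By \eqref{eq:f}, we therefore have $\kappa(\cdot;d)=2|d_t+d_s|$ on an open dense subset of $A$, and $\kappa(\cdot;d)=2|d_t-d_s|$ on an open dense subset of $B$.

Both crests have $x$ in their closure: let $s\downarrow0$, with $q=0$ for $A$, and with $q/s$ fixed and far from $Y_j$ for $B$. Lemma~\ref{lem:kinks} with $N=1$ and \eqref{eq:budget} give $2|d_t\pm d_s|<3d_t$, that is, $|d_s|<d_t/2$. The numbers $s_\pm:=(d_t\pm d_s)/2$ are thus positive, and
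\[
\xi(p):=d_q/s_+
\]
is continuous on $U$.

Suppose that $\dist(\xi(p),Y_j)>6$. For small $\lambda>0$,
\[
y_1:=x+\lambda(0,0,s_-,-s_-)\in A,\qquad
y_2:=y_1+\lambda d=x+\lambda\big(d_p,\,s_+\xi(p),\,s_+,\,s_+\big)\in B.
\]
Projection along $d$ is an affine bijection between the two hyperplanes. After an arbitrarily small parallel displacement of the line through $y_1$ and $y_2$, its intersections with the crests lie in the two dense subsets above. Letting $\lambda\downarrow0$ in Lemma~\ref{lem:kinks} gives
\[
\omega^\star(x;d)\ge2(d_t+d_s)+2(d_t-d_s)=4d_t.
\]
Since $d_t>0$, this contradicts \eqref{eq:budget}.
\end{proof}

\subsection{Proofs of the Two Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Take $l=1$ and $m=n-3$, and let $e_1$ be the first basis vector of $\R^m$. Consider the system
\[
\big(-\tfrac32,\{-7e_1\}\big),\qquad\big(0,\{-7e_1,7e_1\}\big),\qquad\big(\tfrac32,\{7e_1\}\big).
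\]
It is pointwise solvable, because the first and third intervals have disjoint closures. Suppose that $\xi$ is as in Lemma~\ref{lem:encode}(ii). Its first coordinate is negative on $(-1,-\frac12)$, positive on $(\frac12,1)$, and nowhere zero on $(-1,1)$. This contradicts continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
By the Novikov--Boone theorem \cite{Novikov,Boone}, some finitely presented group has an undecidable word problem. Triangulating its presentation complex gives a fixed finite two-dimensional simplicial complex $Y$ for which no algorithm decides whether a given closed edge path is null-homotopic.

Take $l=2$ and $m=n-4\ge5$. Embed $Y$ in $\R^m$ by placing its vertices at rational points in general position. A compact polyhedron is a retract of one of its neighborhoods. After a rational dilation, we may therefore assume that $Y$ is a retract of $Y^+:=\{y:\dist(y,Y)\le7\}$. Fix a finite set $Y_0\subset Y$ of rational points such that every point of $Y$ is within distance $1$ of $Y_0$. None of these choices depends on the input.

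Given a closed edge path, compute an integer $N\ge2$ and a rational piecewise affine parametrization $\gamma:\partial Q\to Y$ of the path, where $Q=[-N,N]^2$, such that $\gamma$ is $\frac12$-Lipschitz. To do this, parametrize the path on the boundary of $[-1,1]^2$ and dilate the square. Form the system
\[
(p,Y_0)\quad\text{for }p\in Q\cap\mathbb Z^2,\qquad\quad(p,\{\gamma(p)\})\quad\text{for }p\in\partial Q\cap\mathbb Z^2.
\]
For $|p|\ge N-1$, put $\xi_0(p):=\gamma(Np/|p|)\in Y$. If $p_j\in\partial Q$ and $|p-p_j|\le1$, then $|p|\ge N-1$ and $Np/|p|$ is within distance $2$ of $p_j$. Hence $|\xi_0(p)-\gamma(p_j)|\le1$. The system is thus pointwise solvable: use $\xi_0(p)$ when $|p|\ge N-1$, and any point of $Y$ otherwise. Let $f\in\mathcal F_n$ be the function computed in Lemma~\ref{lem:encode}.

\noindent$\rhd$ If $\gamma$ is null-homotopic, then $\xi_0$ extends to a continuous map $\R^2\to Y$. By Lemma~\ref{lem:encode}(i), $f$ has an optimal decomposition.

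\noindent$\rhd$ If $f$ has an optimal decomposition, Lemma~\ref{lem:encode}(ii) gives a continuous map $\xi:Q\to Y^+$ with $|\xi-\gamma|\le7$ on $\partial Q$. The straight-line homotopy from $\gamma$ to $\xi|_{\partial Q}$ stays in $Y^+$. So $\gamma$ is null-homotopic in $Y^+$ and, after retraction, in $Y$.

An algorithm as in the statement would therefore decide null-homotopy in $Y$, which is impossible.
\end{proof}

\paragraph*{Discussion}
\begin{itemize}
\item Theorems~\ref{thm:three} and~\ref{thm:four} show that four is the exact dimension in which piecewise affine functions begin to lack optimal decompositions. Theorem~\ref{thm:four} also shows that ``almost every'' cannot be improved to ``every'' in Theorem~\ref{thm:generic}.
\item In Lemma~\ref{lem:encode}(i), the cutoff can be a spline, and adding a multiple of $\|x\|^2$ then makes both components convex. So the positive instances have semialgebraic optimal decompositions. No computable function of the input bounds the number and the degrees of the polynomials needed to describe one, since quantifier elimination would otherwise decide existence.
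\item For $n\le3$, it is decidable whether a rational piecewise affine function has a decomposition without spurious points. By Theorem~\ref{thm:three}, one only has to compare $\Crit^\star$ with the Clarke stationary set, and both are computable. We leave the dimensions $4\le n\le8$ open.
\item Extension problems from topology have been used before to prove undecidability for a numerical question, namely robust solvability of systems of equations \cite{FranekKrcal}. Theorem~\ref{thm:global} and Lemma~\ref{lem:encode} are what connect them to DC decompositions.
\end{itemize}

\appendix
\section{Useful Lemmas}

The results of this appendix are essentially known. The covering method is due to Ewald, Larman and Rogers \cite{ELR}, and it was applied to DC functions by Pavlica and Zaj\'\i\v cek \cite{PZ} and by Fu, Pokorn\'y and Rataj \cite{FPR}. We prove the precise form that we need. For a set-valued map $K$, we write $K(E)=\bigcup_{x\in E}K(x)$.

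\begin{lemma}\label{lem:volume}
Let $g,h:\R^n\to\R$ be strongly convex, and put $u=g+h$ and $K=\partial g-\partial h$. For every compact set $E$,
\[
\vol K(E)\le28^n\vol\partial u(E).
\]
\end{lemma}

\begin{proof}
Fix $\delta>0$, and let $\partial_\delta$ denote the $\delta$-subdifferential. To a triple $(x,a,b)$ with $x\in E$, $a\in\partial g(x)$ and $b\in\partial h(x)$, attach $y=a+b$ and
\begin{gather*}
\psi(w):=u^*(y+w)-u^*(y)-\langle x,w\rangle,\\
S:=\{w:\psi(w)\le\delta\}=\partial_\delta u(x)-y,\qquad Q:=\{w:\psi(w)+\psi(-w)\le\delta\}.
\end{gather*}
The function $\psi$ is convex and nonnegative, and $\psi(0)=0$. Hence $\{\psi\le2\delta\}\subset2S$ and $Q\subset S\cap(-S)\subset2Q$. The sets $y+\frac12Q$ lie in the compact set $\partial_\delta u(E)$. They contain balls of a common radius, because $\nabla u^*$ is Lipschitz. We can thus choose a finite maximal family of triples for which these sets are disjoint.

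Let $(x',a',b')$ be any triple, with associated $y'$ and $Q'$. By maximality, there is a member $(x,a,b)$ of the family with $y+\frac12w=y'+\frac12w'$ for some $w\in Q$ and $w'\in Q'$. Put $z=y'-y$ and $\phi(s)=\psi(z+sw')$. Then
\[
\phi\ge0,\qquad\phi(\tfrac12)=\psi(\tfrac12w)\le\tfrac12\delta,\qquad\phi(1)+\phi(-1)-2\phi(0)\le\delta.
\]
Let $\ell$ be the tangent to $\phi$ at $0$. We have $\ell(\frac12)\le\frac12\delta$ and $\ell(\pm1)\ge\phi(\pm1)-\delta\ge-\delta$. Therefore
\[
\psi(z)=2\ell(\tfrac12)-\ell(1)\le2\delta,\qquad
\psi(z+w')\le\delta+\ell(1)=\delta+\tfrac13\big(4\ell(\tfrac12)-\ell(-1)\big)\le2\delta.
\]
The second bound gives $-z=(z+w')-w\in3S$. The first can be written as
\[
\big[g(x)-g(x')-\langle a',x-x'\rangle\big]+\big[h(x)-h(x')-\langle b',x-x'\rangle\big]\le2\delta.
\]
Both brackets are nonnegative, so $a'\in\partial_{2\delta}g(x)$ and $b'\in\partial_{2\delta}h(x)$. Thus $a'+b$ and $a+b'$ lie in $\partial_{2\delta}u(x)$, which gives $a'-a\in2S$ and $b'-b\in2S$. The vector $r=(a'-b')-(a-b)$ now satisfies
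\[
r=2(a'-a)-z\in7S,\qquad-r=2(b'-b)-z\in7S,
\]
and hence $r\in14Q$.

The sets $a-b+14Q$ of the chosen family therefore cover $K(E)$, and $\vol K(E)\le28^n\vol\partial_\delta u(E)$. As $\delta\downarrow0$, the compact sets $\partial_\delta u(E)$ decrease to $\partial u(E)$.
\end{proof}

\begin{lemma}\label{lem:finite}
For every decomposition $h$, the set $\Crit_v(h)$ is locally finite for almost every $v\in\R^n$.
\end{lemma}

\begin{proof}
Adding $\|x\|^2$ to both components, we may assume that they are strongly convex. First let $\setC=\R^n$, and let $E$ be a closed ball. By monotone limits, Lemma~\ref{lem:volume} holds for $\sigma$-compact sets. In particular it holds for $E\cap D$, where $D$ runs through the half-open dyadic cubes of side $2^{-j}$. The sets $\partial u(E\cap D)$ are disjoint because $u$ is strictly convex. Thus
\[
N_j(v):=\#\{D:v\in K(E\cap D)\}\qquad\text{satisfies}\qquad\int N_j(v)\,dv\le28^n\vol\partial u(E)<\infty.
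\]
As $j\to\infty$, $N_j(v)$ increases to the number of points of $E\cap\Crit_v(h)$. By monotone convergence, this number is finite for almost every $v$. Countably many balls cover $\R^n$, which settles this case.

For general $\setC$, restrict $x$ and $v$ to a ball of integer radius. If $v=a-b+\nu$ with $a\in\partial g(x)$, $b\in\partial h(x)$ and $\nu\in N_\setC(x)$, then $\|\nu\|\le L$ for a constant $L$ that depends only on the ball. Hence $\nu\in\partial(L\rho)(x)$, where $\rho$ is the Euclidean distance to $\setC$. It remains to apply the unconstrained case to the pair $(g+L\rho,h)$.
\end{proof}

\end{document}
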